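# A Sharp Threshold at Unity Gain for Risk Estimation From Quantized Poisson–Gaussian Images

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Poisson–Gaussian unbiased risk estimator (PG-URE) estimates the mean squared error (MSE) of a denoiser from real-valued data with gain $\zeta$ and read noise $\sigma$. We determine how far it can be extended to data rounded with step $\Delta$. We assume fixed and known $\zeta,\sigma,\Delta>0$, no clipping of the data, and true and denoised intensities in $[0,1]$. If $\Delta\le\zeta$, every denoiser has an exactly unbiased risk estimator with finite variance, and the minimax error for local denoisers on $N$ pixels has order $N^{-1/2}$. If $\Delta>\zeta$, this minimax error, taken over all estimators, biased or not, is**

$$\exp\Big[-\Big(\frac12+\frac\zeta\Delta+o(1)\Big)\,\sigma\sqrt{\frac{2\log N}{\Delta^2-\zeta^2}}\;\log\log N\Big].$$

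**It thus decays more slowly than any power of $N$, however large the read noise. A single nonexpansive pixelwise denoiser attains this rate and has no unbiased risk estimator with finite variance. The same rate governs the worst-case regret of choosing between two local denoisers.**

***Index Terms*— Denoising, MSE estimation, PG-URE, quantization, unity gain, minimax lower bound, Blaschke products.**

## I. INTRODUCTION

### A. Risk Estimation Background

Le Montagner, Angelini and Olivo-Marin [1] consider an image $\boldsymbol x\in[0,1]^N$ observed as

$$\boldsymbol y=\zeta\boldsymbol z+\boldsymbol b,\qquad \boldsymbol z\sim\mathcal P(\boldsymbol x/\zeta),\quad \boldsymbol b\sim\mathcal N(0,\sigma^2\mathrm{Id}),\tag{1}$$

with all components independent. Their PG-URE has the same expectation as the MSE of a denoiser and does not involve $\boldsymbol x$, so it can be used to tune parameters. It rests on the identities of Stein [2] and Hudson [3], and adds the gain $\zeta$ to the estimator of [4]. Later work uses data splitting [5], [6] or allows unknown noise levels [7].

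A camera delivers a rounded version of $\boldsymbol y$. Rounding is commonly absorbed into the Gaussian variance, as in [8], although continuous noise models have been observed to degrade unsupervised denoising when quantization is coarse [9]. PG-URE differentiates the denoiser and shifts its input by $\zeta$, and neither operation is available on a general grid of gray levels. We ask whether any estimator can take its place.

### B. Gain and Quantization

In (1), the gain can be removed by a change of units. After rounding with step $\Delta$, the ratio $\Delta/\zeta$ decides the answer. Exact unbiasedness and, for local denoisers, the rate $N^{-1/2}$ survive up to and including *unity gain*, which is one photon per gray level. Both fail in the worst case for every coarser step. One might expect a large read noise to act as a dither and move this threshold. It does not: it only changes the constant in a subpolynomial rate, which we compute.

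### C. Paper Outline

Sec. II states the results and relates them to earlier work. Sec. III extends PG-URE to quantized data. Sec. IV treats coarse quantization and parameter selection. The analytic estimates are proved in the appendices.

## II. QUANTIZED POISSON–GAUSSIAN NOISE MODEL

### A. Model and Error Criterion

Let $\Lambda$ be any translate of $\Delta\mathbb Z$. We observe $\boldsymbol u$, where $u_k$ is the point of $\Lambda$ nearest to $y_k$. The grid and the parameters $\zeta,\sigma>0$ are known and do not vary with $N$. A *denoiser* is any map $\boldsymbol f:\Lambda^N\to[0,1]^N$, and

$$\mathrm{MSE}=\frac1N\|\boldsymbol f(\boldsymbol u)-\boldsymbol x\|_2^2 .$$

Fix an integer $L\ge1$. We call $\boldsymbol f$ *local* if each $f_k$ depends only on a set of at most $L$ pixels containing $k$, and each pixel lies in at most $L$ of these sets. This formalizes the assumption behind the variance analysis in [1, Sec. III-E]. The minimax error is

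$$\mathcal E_N=\sup_{\boldsymbol f\text{ local}}\ \inf_R\ \sup_{\boldsymbol x\in[0,1]^N}\ \mathbb E\big\{(R(\boldsymbol u)-\mathrm{MSE})^2\big\}^{1/2}.\tag{2}$$

The estimator $R$ may be biased, and may use full knowledge of $\boldsymbol f$ and unlimited computation.

### B. Main Results

**Theorem 1.** *Let $\Delta\le\zeta$. Every denoiser, local or not, has an estimator $R$ with finite variance and $\mathbb E\{R\}=\mathbb E\{\mathrm{MSE}\}$ for all $\boldsymbol x$. Moreover, $\mathcal E_N\asymp N^{-1/2}$.*

**Theorem 2.** *Let $\Delta>\zeta$, and put $K_N=\sigma\sqrt{2\log N/(\Delta^2-\zeta^2)}$. As $N\to\infty$,*

$$\mathcal E_N=\exp\Big[-\Big(\frac12+\frac\zeta\Delta+o(1)\Big)K_N\log\log N\Big].\tag{3}$$

*Furthermore, draw a look-up table $(\varphi(t))_{t\in\Lambda}$ with independent entries uniform on $[0,\min(\Delta,1)]$. For almost every table, the nonexpansive denoiser $f_k(\boldsymbol u)=\varphi(u_k)$ has the following properties.*

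1. *Its own minimax error has the form (3).*
2. *For no $N$ does it admit a risk estimator that is unbiased with finite variance for all $\boldsymbol x$.*

The *regret* of a rule that uses $\boldsymbol u$ to choose between two denoisers is the expected difference between the MSE of its choice and the smaller of the two MSEs.

**Corollary 3.** *For the worst pair of local denoisers, the minimax regret is $O(N^{-1/2})$ if $\Delta\le\zeta$, and has the form (3) if $\Delta>\zeta$.*

### C. Relation to Earlier Work

The closest mathematical result that we know is the sampling theorem of Gröchenig, Romero and Stöckler [10]. Sums of integer translates of a Gaussian can be recovered stably from separated point samples of density greater than one, and density at least one is necessary. This suggests the location of our threshold, but gives neither theorem. Photon counts are nonnegative, so the negative gray levels supply infinitely many additional equations. As a result, the distribution of the counts remains identifiable for every $\Delta$. Theorem 1 also holds at $\Delta=\zeta$ for every offset of the grid, whereas stable sampling fails for some offset at the critical density.

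Several of our tools are borrowed. Deriving a risk estimator from an inverse of the observation channel follows Raphan and Simoncelli [11]. The exponential substitution in Appendix A is used for Gaussian sums in [12], and bounding a checkerboard inverse with one alternating vector is a standard device in total positivity [13]. The duality in Sec. IV follows Donoho and Liu [14] and Polyanskiy and Wu [15], who also evaluate such problems by complex analysis. Blaschke products are classical in Müntz approximation [16], and their combination with Borsuk's theorem comes from Fisher and Micchelli [17].

### D. Notation

From now on we divide all intensities by $\zeta$, which multiplies the MSE by a constant. Thus $x_k\in[0,M]$, the grid has step $m$, and the read noise has variance $1/\beta$, where

$$M=1/\zeta,\qquad m=\Delta/\zeta,\qquad \beta=\zeta^2/\sigma^2.$$

Positive constants $c,C$ depend only on $M,m,\beta,L$ and may change from line to line.

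| Notation | Definition |
|---|---|
| $\gamma$ | Density of $\mathcal N(0,1/\beta)$ |
| $I_t$ | Cell $[t-m/2,t+m/2)$ of the level $t\in\Lambda$ |
| $P(t\mid n)$ | $\int_{I_t}\gamma(v-n)\,dv$ |
| $\pi_n(x)$, $p_n$ | $e^{-x}x^n/n!$ and $M^n/n!$ |
| $P_x$, $\mathbb E_x$ | One-pixel law $\sum_n\pi_n(x)P(\cdot\mid n)$ and its expectation |
| $Q$, $\lVert\cdot\rVert_Q$ | The law $P_M$ and the norm of $L^2(Q)$ |
| $F_d(v)$ | $\sum_{n\ge0}d_n\gamma(v-n)$, for a real sequence $d$ |
| $Td(t)$ | $\sum_nd_nP(t\mid n)=\int_{I_t}F_d$ |
| $(Xd)_n$ | $(n+1)d_{n+1}$ |

Since $\pi_n(x)\le p_n=e^M\pi_n(M)$, we have

$$P_x\le e^MQ\qquad(0\le x\le M).\tag{4}$$

## III. RISK ESTIMATION FROM QUANTIZED DATA

### A. Extension of the PG-URE Estimator

Let $h_n$ be functions on $\Lambda$, intended to satisfy $\mathbb E_xh_n\approx\pi_n(x)$. Write $\boldsymbol u^{k\to t}$ for $\boldsymbol u$ with its $k$th pixel replaced by $t$, and put $\bar f_k(n)=\sum_tP(t\mid n)f_k(\boldsymbol u^{k\to t})$. Define

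$$R=\frac1N\sum_k\Big[f_k(\boldsymbol u)^2+\sum_{n\ge1}n\,h_n(u_k)\big(n-1-2\bar f_k(n-1)\big)\Big].\tag{5}$$

The shift from $n$ to $n-1$ plays the role of $\boldsymbol f^{[-\zeta]}$ in [1].

**Lemma 1.** *Let $\eta_n=\sup_x|\mathbb E_xh_n-\pi_n(x)|+N^{-1/2}\|h_n\|_Q$, and assume $\sum n^2\eta_n<\infty$. Then $R$ has finite variance. It is unbiased if $\mathbb E_xh_n=\pi_n(x)$ for all $n,x$. For local $\boldsymbol f$,*

$$\mathbb E\{(R-\mathrm{MSE})^2\}^{1/2}\le C\Big(N^{-1/2}+\sum_nn^2\eta_n\Big).$$

*Proof:* The quantities $\bar f_k(n)\in[0,M]$ do not depend on $u_k$. The identity $x\pi_{n-1}(x)=n\pi_n(x)$ gives

$$x_k^2-2x_k\,\mathbb E\{f_k(\boldsymbol u)\mid(u_l)_{l\ne k}\}=\sum_{n\ge1}n\pi_n(x_k)\big(n-1-2\bar f_k(n-1)\big).$$

Hence the $k$th summand of $N(R-\mathrm{MSE})$ has mean at most $C\sum n^2\sup_x|\mathbb E_xh_n-\pi_n(x)|$ in modulus. By (4), its $L^2$ norm is at most $C(1+\sum n^2\|h_n\|_Q)$. For local $\boldsymbol f$, each summand is correlated with at most $L^2$ summands. ∎

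### B. Exact Unbiasedness Up to Unity Gain

The next lemma holds for every $m>0$ and is proved in Appendix A.

**Lemma 2.** *Let $t_j=t_0+mj\in\Lambda$ for $0\le j\le r$. There are numbers $h_n(t_j)$ such that $\sum_jh_n(t_j)P(t_j\mid n')=\mathbf 1_{n=n'}$ for $0\le n,n'\le r$, and*

$$|h_n(t_j)|\le C\exp\Big(\frac\beta2\big[(t_j-n)^2-m(j-n)^2\big]\Big).\tag{6}$$

*The constant does not depend on $t_0$ or $r$.*

*Proof of Theorem 1:* Fix $n$, and choose $t_0$ so that $a=t_n-n$ lies in $[1/\beta,1/\beta+m)$. Put $i=j-n$. Since $m\le1$, the bracket in (6) satisfies

$$(a+mi)^2-mi^2\le a^2+2ami\le2a(t_j-n).$$

Extending $h_n$ by zero, we obtain $|h_n(t)|\le Ce^{-n}e^{(1+\beta m)|t|}$, uniformly in $r$.

Let $r\to\infty$ along a subsequence on which $h_n$ converges pointwise. The laws $P(\cdot\mid n')$ and $Q$ have all exponential moments. By dominated convergence, the limit satisfies $\sum_th_n(t)P(t\mid n')=\mathbf 1_{n=n'}$ for every $n'\ge0$. Thus $\mathbb E_xh_n=\pi_n(x)$ and $\|h_n\|_Q\le Ce^{-n}$. Lemma 1 gives unbiasedness and the upper bound.

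For the lower bound, take $\boldsymbol f=0$ and the flat images with values $M$ and $M(1-N^{-1/2})$. Their MSEs differ by at least $M^2N^{-1/2}$. Even with $\boldsymbol z$ observed, the Kullback–Leibler divergence of the second law from the first is at most $M$. The two-point bound [18, Ch. 2] gives $\mathcal E_N\ge cN^{-1/2}$. ∎

## IV. COARSE QUANTIZATION AND PARAMETER SELECTION

### A. Two One-Pixel Estimates

Assume $m>1$. A signed measure $\mu$ on $[0,M]$, with total variation norm $\|\mu\|$, has the *count sequence* $d_n=\int\pi_n\,d\mu$. It satisfies

$$Td(t)=\int P_x(t)\,d\mu,\qquad TXd(t)=\int xP_x(t)\,d\mu.$$

The first quantity is visible in the data, while the second enters the risk. For an integer $K$, put

$$\chi(\mu)^2=\sum_t\frac{Td(t)^2}{Q(t)},\qquad\varepsilon_K=e^{-\beta(m^2-1)K^2/4},\qquad\alpha=1+\frac2m.$$

**Proposition 1.** *As $K\to\infty$,*

$$\omega_K:=\sup\big\{|d_n|:\ n\ge0,\ \|\mu\|\le1,\ \chi(\mu)\le\varepsilon_K\big\}\le K^{-(\alpha-o(1))K}.$$

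**Proposition 2.** *For every large $K$, there are a signed measure $\mu_K$ and a level $t^*$ such that $\|\mu_K\|\le1$, $\int d\mu_K=\int x\,d\mu_K=0$, $\chi(\mu_K)\le\varepsilon_K$, and*

$$Td(t^*)=0,\qquad|TXd(t^*)|\ge\delta_K,\qquad\delta_K=K^{-(\alpha+o(1))K}.$$

These are proved in Appendices B and C. Informally, the negative gray levels determine the frequencies of the counts below $K$. Counts near $K$ have probability about $K^{-K}$. The oscillation needed to hide the larger counts costs a further factor $K^{-2K/m}$.

The number $K_N$ solves $\varepsilon_K=N^{-1/2}$, and $\log K_N=(\frac12+o(1))\log\log N$. Therefore (3) is the same as $\mathcal E_N=K^{-(\alpha+o(1))K}$ with $K=K_N+O(1)$.

### B. Upper Bound in Theorem 2

Take $K=\lfloor K_N\rfloor$, so that $\varepsilon_K\ge N^{-1/2}$. Give $C[0,M]\times L^2(Q)$ the norm $\|\phi\|_\infty+\varepsilon_K\|h\|_Q$, and consider the subspace of pairs $(x\mapsto\mathbb E_xh,\ h)$.

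A functional of norm at most one is a pair $(\mu,v)$ with $\|\mu\|\le1$ and $\|v\|_Q\le\varepsilon_K$. It annihilates the subspace exactly when $v=-Td/Q$. By the Hahn–Banach theorem, $(\pi_n,0)$ is at distance at most $\omega_K$ from the subspace.

For $n\le3K$, we can therefore choose $h_n$ with $\eta_n\le\omega_K+N^{-1/2}$. For $n>3K$, take $h_n=0$, so that $\eta_n\le p_n$. Since $\sum_{n>3K}n^2p_n=K^{-(3+o(1))K}$ and $\alpha<3$, Lemma 1 gives the upper bound. ∎

### C. Lower Bound in Theorem 2

Let $\rho(x)=\mathbb E_x(\varphi(u)-x)^2$. With $d$ the count sequence of $\mu_K$,

$$\int\rho\,d\mu_K=\sum_t\varphi(t)^2Td(t)-2\sum_t\varphi(t)TXd(t)+\int x^2d\mu_K.$$

This is affine in $\varphi(t^*)$, with slope at least $2\delta_K$ in modulus. Its modulus is thus below $\delta_K/K^2$ with probability at most $C/K^2$. By the Borel–Cantelli lemma, almost every table satisfies

$$\Big|\int\rho\,d\mu_K\Big|\ge\delta_K/K^2\quad\text{for all large }K.\tag{7}$$

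Fix such a table and take $K=\lceil K_N\rceil$. Write $\mu_K^\pm$ for the positive and negative parts of $\mu_K$, which have equal mass. Let $\Pi_\pm$ be $\mu_K^\pm/4$, completed to a probability measure by an atom at $M$. Then $\Pi_+-\Pi_-=\mu_K/4$, and both measures give mass at least $7/8$ to $M$.

Draw the $x_k$ independently from $\Pi_+$ or from $\Pi_-$. The two one-pixel laws have $\chi^2$ divergence at most $(8/7)\varepsilon_K^2/16\le1/(14N)$. By tensorization of the Kullback–Leibler divergence and Pinsker's inequality, the two laws of $\boldsymbol u$ are within $1/5$ in total variation.

Under either prior, the MSE averages $N$ independent bounded variables. It is therefore within $CN^{-1/2}$ of $\int\rho\,d\Pi_\pm$ in $L^2$. By (7) and the two-point bound, every estimator has root mean squared error at least $c\delta_K/K^2-CN^{-1/2}$ under one prior, hence in the worst case over $\boldsymbol x$. This proves (3) and property 1.

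Now fix $N$, and suppose that $R$ is unbiased with finite variance. Put $h(t)=\mathbb E\{R\mid u_1=t\}$, computed with $x_2=\dots=x_N=M$. Then $h\in L^2(Q)$, and $\mathbb E_xh-\rho(x)/N$ is constant. Hence $|\int\rho\,d\mu_K|\le N\|h\|_Q\,\varepsilon_K$, which contradicts (7) as $K\to\infty$. This proves property 2. ∎

### D. Choosing Between Two Denoisers

*Proof of Corollary 3:* Choosing the smaller estimated MSE shows that the minimax regret is at most $2\mathcal E_N$.

For the lower bound, keep the priors above and consider the tables

$$\varphi_\theta(t)=\frac M2+\theta\,\frac M5(\mathbf 1_{t=t^*}-a),\qquad\theta=\pm1.$$

Their one-pixel risks differ by $\frac{4M}5(\frac M2-x)(P_x(t^*)-a)$. Choose $a$ so that this integrates to zero against $\bar\Pi=(\Pi_++\Pi_-)/2$. Since $\int(x-\frac M2)\,d\bar\Pi\ge3M/8$, we have $|a|\le4/3$, and both tables take values in $[0,M]$.

By Proposition 2, the mean difference of the MSEs under $\Pi_\pm$ is $\mp\frac M{10}TXd(t^*)$. Under one of the priors, any rule picks the table with the larger mean with probability at least $2/5$. Its regret is then at least $c\delta_K-CN^{-1/2}$. ∎

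## V. CONCLUSION

Under uniform rounding, PG-URE has an exact finite-variance counterpart for all bounded denoisers if and only if a gray level represents at most one photon. Beyond that point, the worst-case accuracy of MSE estimation and of parameter selection for local denoisers is subpolynomial and is given by (3).

These results concern the information in the data. We do not give a fast evaluation of (5), and we do not model saturation. The rate (3) is asymptotic and worst-case, and its lower bound allows arbitrarily dark pixels. It should not be read as a numerical prediction at a given image size, where the obstruction may be very small if $\sigma\gg\Delta$.

## APPENDIX A
## INVERSION OF THE QUANTIZED CHANNEL

### A. Gaussian Sums With Prescribed Zeros

For a finitely supported sequence $d$,

$$F_d(v)=\gamma(v)H_d(e^{\beta v}),\qquad H_d(w)=\sum_nd_ne^{-\beta n^2/2}w^n.$$

Let $t_j=t_0+mj$, and choose $\xi_i$ in the closure of $I_{t_i}$ for $1\le i\le r$. Put $S_n=\xi_1+\dots+\xi_n$, and define $g$ by

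$$H_g(w)=\prod_{i=1}^r(1-we^{-\beta\xi_i}).\tag{8}$$

Then

$$e^{\beta(n^2/2-S_n)}\le|g_n|\le Ce^{\beta(n^2/2-S_n)}\qquad(0\le n\le r).\tag{9}$$

Indeed, the $n$th elementary symmetric function of the $e^{-\beta\xi_i}$ is at least its leading term $e^{-\beta S_n}$. For $n\ge1$, it is at most

$$e^{-\beta n\xi_n}\prod_i(1+e^{\beta(\xi_n-\xi_i)})=e^{-\beta S_n}\prod_i(1+e^{-\beta|\xi_n-\xi_i|})\le Ce^{-\beta S_n}.$$

If exactly $n$ of the $\xi_i$ lie below $v$, then (8) gives

$$|F_g(v)|=e^{\beta(n^2/2-S_n)}\gamma(v-n)\prod_i(1-e^{-\beta|v-\xi_i|}).\tag{10}$$

As there is one $\xi_i$ per cell, the last product is bounded below when $v$ stays a fixed positive distance from all of them. These bounds are uniform in $t_0$, $r$ and the $\xi_i$.

We call $g$ the *edge sequence* when $\xi_i=t_i-m/2$. In that case $S_n=nt_0+mn^2/2$, and $F_g$ has sign $(-1)^j$ inside $I_{t_j}$. Integrate (10) over the central half of this cell, using $\gamma(a+v)+\gamma(a-v)\ge2\gamma(a)e^{-\beta v^2/2}$. With (9), this yields, for $0\le n,j\le r$,

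$$|g_n|\le Ce^{\beta[(1-m)n^2/2-nt_0]},\qquad(-1)^jTg(t_j)\ge ce^{\beta(mj^2-t_j^2)/2}.\tag{11}$$

### B. Proof of Lemma 2

Let $d$ be supported on $\{0,\dots,r\}$. If $Td(t_j)=0$, then $F_d$ has a zero inside $I_{t_j}$. Since $\deg H_d\le r$, the matrix $(P(t_j\mid n))_{0\le j,n\le r}$ is invertible. Let $h_n(t_j)$ be the entries of its inverse.

For fixed $j$, the sequence $d_n=h_n(t_j)$ satisfies $Td(t_i)=\mathbf 1_{i=j}$. Thus $H_d$ has $r$ positive roots, one from each cell other than $I_{t_j}$. Its coefficients alternate in sign, and $F_d>0$ on $I_{t_j}$ forces $(-1)^{n+j}h_n(t_j)>0$.

For the edge sequence, all terms of $g_n=\sum_jh_n(t_j)Tg(t_j)$ therefore have the same sign. Hence $|h_n(t_j)|\le|g_n|/|Tg(t_j)|$, and (11) gives (6). ∎

### C. Recovery of the Low Counts

In the rest of the paper, $m>1$. For an integer $r\ge1$, let $\tau_r$ be the largest level not exceeding $-(m-1)r$. The set $\Lambda\cap[\tau_r,r]$ has exactly $r+1$ points.

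**Lemma 3.** *If $\|d\|_\infty\le1$ and $|Td(t)|\le\varepsilon_r\sqrt{Q(t)}$ on $\Lambda\cap[\tau_r,r]$, then*

$$|d_n|\le\exp\big(-\beta(m-1)(r-n)_+^2/2+Cr\big)\qquad(n\ge0).$$

*Proof:* We may assume $n\le r$. Lemma 2 with $t_0=\tau_r$ gives

$$d_n=\sum_jh_n(t_j)\Big[Td(t_j)-\sum_{n'>r}d_{n'}P(t_j\mid n')\Big].$$

Put $i=r-j$, so that $t_j=r-mi+O(1)$. By (6),

$$|h_n(t_j)|\le\exp\Big(\frac\beta2\big[m(m-1)i^2-(m-1)(r-n)^2\big]+Cr\Big).$$

Gaussian tail bounds and the nonnegativity of the counts give

$$\sum_{n'>r}P(t_j\mid n')\le e^{-\beta m^2i^2/2+Cr},\qquad Q(t_j)\le e^{-\beta(mi-r)_+^2/2+Cr}.$$

The first bound handles the terms $n'>r$, because $m(m-1)<m^2$. For the terms $Td(t_j)$, note that $m(m-1)i^2-\frac12(mi-r)_+^2$ increases on $0\le i\le r$. Its maximum is $(m^2-1)r^2/2$, whose contribution is exactly cancelled by $\varepsilon_r$. ∎

## APPENDIX B
## BOUND ON THE UNOBSERVABLE COMPONENT

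Let $\mathbb H=\{s:\operatorname{Re}s>0\}$. A *Blaschke product* of degree $q$ is a unimodular constant times $q$ factors $(s-\lambda)/(s+\bar\lambda)$ with $\lambda\in\mathbb H$. Rouché's theorem and the modulus principles are applied after mapping $\mathbb H$ onto the unit disk.

### A. Interpolation and Sign Changes

**Lemma 4.** *Any values $a_1,\dots,a_D$ are taken at $1,\dots,D$ by a rational function $U$ with $\sup_{\mathbb H}|U|\le9^D\max|a_\nu|$. It is real on the real axis if the values are real.*

*Proof:* Take $U=\sum_\nu a_\nu B_\nu/B_\nu(\nu)$, where $B_\nu(s)=\prod_{l\le D,\,l\ne\nu}(s-l)/(s+l)$. Then $|B_\nu|\le1$ on $\mathbb H$, and

$$\frac1{|B_\nu(\nu)|}=\frac{(D+\nu)!}{2\,\nu!\,\nu!\,(D-\nu)!}\le\frac{3^{D+\nu}}2.$$

Summing over $\nu$ gives the bound. ∎

**Lemma 5.** *There is a constant $C_1$ such that the following holds for large integers $D$, with $W=\lceil C_1\sqrt D\rceil$. Let $d_n=p_nG_n$ with $|G_n|\le1$, and assume $|Td|\le e^{-6D}p_D$ on $\Lambda\cap[0,D]$. There are real numbers $a_0,\dots,a_D$ with $|a_n|\le e^{-4D}$ such that, whenever $0\le\lambda<\lambda'\le D$, the sequence $(G_n+a_n)_{\lambda\le n\le\lambda'}$ has at least $(\lambda'-\lambda)/m-W$ sign changes.*

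*Proof:* Fix an alternating sign pattern $\varsigma$ on $\Lambda$. For each $t_0\in\Lambda$ with $\kappa=-t_0/(m-1)\in[0,D]$, take an edge sequence with $t_r\ge D$ and multiply it by $\varsigma(t_0)e^{-\beta(m-1)\kappa^2/2}$. Completing the squares in (11) shows that the resulting sequence $g^\kappa$ satisfies

$$|g^\kappa_n|\le Ce^{-c(n-\kappa)^2},\qquad\varsigma(t)Tg^\kappa(t)\ge ce^{-C(t-\kappa)^2}\quad(t\in\Lambda\cap[0,D]).$$

The centers $\kappa$ have spacing $m/(m-1)$. Put $\bar g=\sum_\kappa p_{\lfloor\kappa\rfloor}g^\kappa$. Since $p_n/p_{n'}\le(CD)^{|n-n'|}$ for $n,n'\le D$, we get

$$|\bar g_n|\le e^{C\log^2D}p_{\min(n,D)},\qquad\varsigma(t)T\bar g(t)\ge D^{-C}p_{\lfloor t\rfloor}.$$

Set $\tilde d=d+e^{-5D}\bar g$ and $a_n=e^{-5D}\bar g_n/p_n$. For large $D$, we have $p_D=\min_{n\le D}p_n$ and $|a_n|\le e^{-4D}$ for $n\le D$. Moreover,

$$|\tilde d_n|\le2p_{\min(n,D)},\qquad\varsigma(t)T\tilde d(t)\ge e^{-6D}p_{\lfloor t\rfloor}\quad(t\in\Lambda\cap[0,D]).$$

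The indices with $|n-t|\ge W/3$ contribute to $T\tilde d(t)$ at most

$$Cp_{\lfloor t\rfloor}\sum_{|n-t|\ge W/3}(CD)^{|n-t|+1}e^{-c(n-t)^2}<e^{-6D}p_{\lfloor t\rfloor},$$

provided that $C_1$ is large enough.

Let $d'$ be the restriction of $\tilde d$ to $[\lambda,\lambda']$. Then $Td'$ alternates strictly on $\Lambda\cap[\lambda+W/3,\lambda'-W/3]$. Hence $H_{d'}$ has at least $(\lambda'-\lambda)/m-W$ positive roots. Descartes' rule of signs finishes the proof. ∎

### B. Proof of Proposition 1

We have $|d_n|\le\min(1,p_n)$. For $n\le K-K^{2/3}$, Lemma 3 gives $|d_n|\le e^{-cK^{4/3}}$. For $n\ge3K$, we have $|d_n|\le K^{-(3-o(1))K}$. Both bounds suffice.

For the remaining $n$, write $d_n=p_nG(n)$, where

$$G(s)=\int(x/M)^se^{-x}\,d\mu(x)$$

is analytic and bounded by one on $\mathbb H$. Take $D=\lfloor K^2/\log^2K\rfloor$. Then $W=o(K)$ and $|Td|\le\varepsilon_K\le e^{-6D}p_D$.

Lemmas 4 and 5 give a function $\tilde G=G+U$, with $|U|\le e^{-D}$, that has at least $(\lambda-4K)/m-W$ distinct zeros in $[4K,\lambda]$ whenever $4K<\lambda\le D$. It thus has distinct zeros $\lambda_i\in[4K,5K+mi]$ for $1\le i\le(D-5K)/m$. They satisfy

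$$\sum_i\frac1{\lambda_i}\ge\frac1m\log\frac DK-C=\Big(\frac1m-o(1)\Big)\log K.$$

Dividing by the Blaschke product with these zeros gives, for $1\le n\le3K$,

$$|\tilde G(n)|\le2\prod_i\frac{\lambda_i-n}{\lambda_i+n}\le2\exp\Big(-2n\sum_i\frac1{\lambda_i}\Big).$$

For $K-K^{2/3}\le n\le3K$, it follows that $|d_n|\le p_n(|\tilde G(n)|+e^{-D})\le K^{-(\alpha-o(1))K}$. ∎

## APPENDIX C
## CONSTRUCTION OF THE INDISTINGUISHABLE PRIORS

### A. Local Perturbations That Affect the Risk

**Lemma 6.** *For every large integer $\kappa$ and every $D\ge2\kappa$, there are a finitely supported sequence $g$ and a level $t^\kappa\in(\kappa-m,\kappa]$ such that*

$$Tg=0\ \text{ on }\Lambda\cap[\tau_\kappa,D],\qquad|g_n|\le Ce^{-c(n-\kappa)^2},\qquad|TXg(t^\kappa)|\ge c\kappa.$$

*Proof:* List $\Lambda\cap[\tau_\kappa,D]$ as $t_1<\dots<t_r$ and use (8). Whatever the other zeros are, $Tg(t_i)$ has sign $(-1)^i$ when $\xi_i$ is the left end of its cell, and the opposite sign when it is the right end. The Poincaré–Miranda theorem [19] says that a continuous map from a box in $\mathbb R^r$ to $\mathbb R^r$, whose $i$th component has opposite signs on the two $i$th faces for each $i$, has a zero. We can thus make all $Tg(t_i)$ vanish, with each $\xi_i$ interior to its cell.

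Normalize so that $|g_\kappa|=1$. Since $\xi_i=\kappa+m(i-\kappa)+O(1)$, (9) gives

$$\log|g_n|=-\beta(m-1)(n-\kappa)^2/2+O(1+|n-\kappa|)\qquad(n\le r).\tag{12}$$

This proves the decay bound.

Let $\Phi$ be the primitive of $F_g$ that vanishes at the ends of these cells. On each cell, it is monotone on either side of $\xi_i$. Its sign alternates from cell to cell. Because $m>1$, the point $v_i=t_i-m/2+1$ is interior to $I_{t_i}$. For $i=\kappa+1,\kappa+2$, (9), (10) and (12) give

$$|\Phi(v_i)|\ge\min\Big(\int_{t_i-m/2}^{v_i}|F_g|,\ \int_{v_i}^{t_i+m/2}|F_g|\Big)\ge c.$$

Take $t^\kappa=t_{\kappa+1}$. Using $\sum|n-\kappa||g_n|\le C$, we obtain

$$TXg(t^\kappa)=\sum_nng_n\int_{I_{t^\kappa}}\gamma(v+1-n)\,dv=\kappa\big[\Phi(v_{\kappa+2})-\Phi(v_{\kappa+1})\big]+O(1).$$

The two values of $\Phi$ have opposite signs, which proves the last claim. ∎

### B. Proof of Proposition 2

We construct a count sequence that is close, near $K$, to a combination of these perturbations. A count of zeros then shows that the combination cannot be too small.

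*1) Linear conditions.* Take $D=\lceil C_2K^2/\log K\rceil$. Since $Q(t>D)\le e^{-cD\log D}$, a large constant $C_2$ ensures $Q(t>D)\le\varepsilon_K^2$. The number $W$ of Lemma 5 satisfies $W=o(K)$ and $W^2/(K\log K)\to\infty$.

For a large constant integer $\ell$, let $g^{(i)}$ be the sequence of Lemma 6 with center $\kappa_i=K+\ell i$, for $1\le i\le3W$. Let $Y$ be their span. Every $g\in Y$ has $Tg=0$ on $\Lambda\cap[\tau_K,D]$.

Gaussian decay gives $|TXg^{(i)}(t)|\le CKe^{-c(t-\kappa_i)^2}$. Write $g=\sum c_ig^{(i)}$ and $c_*=\max|c_i|$. Let $t^*=t^{\kappa_i}$ for an index attaining this maximum. If $\ell$ is large enough, that index dominates at $t^*$, so

$$\|g\|_\infty\le Cc_*,\qquad|TXg(t^*)|\ge cKc_*.\tag{13}$$

Put

$$A=K+3\ell W+W,\qquad K'=A+W,\qquad\Omega=\Lambda\cap[\tau_{K'},D].$$

Both $A$ and $K'$ are $(1+o(1))K$. Suppose that $d'$ is bounded and $Td'=0$ on $\Omega$. Lemma 3 with $r=K'$, followed by a Gaussian tail bound for the indices $n>A$, gives

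$$\max_{n\le A}|d'_n|+\sup_{t\le A-W}|TXd'(t)|\le\vartheta\|d'\|_\infty,\qquad\vartheta=e^{-cW^2}.\tag{14}$$

Since $t^*\le A-W$, (13) and (14) show that $(c_i)\mapsto Tg|_\Omega$ is injective. Consequently, the requirements

$$Td|_\Omega\in\{Tg|_\Omega:g\in Y\},\qquad\sum d_n=\sum nd_n=0\tag{15}$$

amount to $q$ homogeneous linear conditions, where

$$q=|\Omega|-3W+2\le K'+\frac{D-K'}m-3W+4.\tag{16}$$

*2) A Blaschke solution.* Put $w=(s-1)/(s+1)$. Define maps on the spheres $\mathbb S^j$ by $\Psi_0(\pm1)=\pm1$ and

$$\Psi_{j+1}\big(a,\sqrt{1-a^2}\,v\big)=\frac{a+w\Psi_j(v)}{1+aw\Psi_j(v)},\qquad a\in[-1,1],\ v\in\mathbb S^j.$$

Each $\Psi_j$ is odd, and its values are real Blaschke products of degree at most $j$. For fixed $s\in\mathbb H$, it is continuous on the sphere. To $B=\Psi_q(v)$ associate

$$d_n=p_n\frac{B(n+1)}{n+2}.\tag{17}$$

By dominated convergence, the conditions (15) define a continuous odd map $\mathbb S^q\to\mathbb R^q$. It has a zero by the Borsuk–Ulam theorem. Fix the corresponding $B$ and $d$. Then $d=g+d'$, with $g\in Y$ and $Td'=0$ on $\Omega$. In particular,

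$$Td=0\quad\text{on }\Lambda\cap[\tau_K,D].\tag{18}$$

*3) Counting zeros.* By (18), Lemma 5 applies with $G_n=B(n+1)/(n+2)$. Use Lemma 4 to interpolate the values $(n+2)a_n$ at the points $n+1$. This gives $\tilde B=B+U$, with $|U|\le e^{-D}$, having at least $(D-\lambda)/m-W$ real zeros in $[\lambda,\infty)$ for $0\le\lambda<D$.

By Rouché's theorem, $\tilde B$ has at most $q$ zeros in $\mathbb H$. By the minimum modulus principle, $|\tilde B|$ is at least half the modulus of the Blaschke product with these zeros.

Let $J=\lfloor(D-A-1)/m\rfloor-W$. List the $J$ largest real zeros as $\lambda_0\le\dots\le\lambda_{J-1}$. The zero count gives $\lambda_i\ge A+1+mi$. By (16), the remaining zeros number at most

$$q-J\le A-W+5<A.$$

Let $B_0$ be their Blaschke product. Some $\nu\in\{1,\dots,A\}$ has $|B_0(\nu)|\ge9^{-A}$. Otherwise, Lemma 4 would interpolate $B_0$ at these points by a function $U_0$ with $\sup|U_0|<1$. Then $B_0-U_0$ would have at least $A$ zeros, contrary to Rouché's theorem. For this $\nu$,

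$$|\tilde B(\nu)|\ge\frac{9^{-A}}2\prod_{i<J}\frac{1+mi}{2A+1+mi}\ge\exp\Big(-\frac{2A}m\log\frac DA-CA\Big).$$

In the last step, the factors with $mi\le A$ contribute $e^{-O(A)}$, and each other factor is at least $e^{-2A/(mi)}$.

Now $\log(D/A)=(1+o(1))\log K$, the error $e^{-D}$ is negligible, and $p_{\nu-1}\ge p_A=K^{-(1+o(1))K}$. Hence

$$|d_{\nu-1}|\ge\delta,\qquad\delta=K^{-(\alpha+o(1))K}.$$

*4) Effect on the risk.* We have $\|d'\|_\infty\le C(1+c_*)$, so (13) and (14) give $\delta\le Cc_*+C\vartheta(1+c_*)$. Since $\vartheta=o(\delta)$, it follows that $c_*\ge c\delta$. For large $K$, therefore,

$$|TXd(t^*)|\ge cKc_*-C\vartheta(1+c_*)\ge\delta.$$

Also $Td(t^*)=0$, by (18).

*5) Realization by a measure.* The rational function $B(s)/(s+1)$ vanishes at infinity and has its poles in the open left half-plane. It is the Laplace transform of a real function $\psi$, and Plancherel's theorem gives $\int_0^\infty\psi^2=1/2$. Let $\mu$ be the image of

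$$\exp(Me^{-v})\,e^{-v}\psi(v)\,dv,\qquad v\ge0,$$

under $x=Me^{-v}$. Its count sequence is (17), and $\|\mu\|\le e^M$ by the Cauchy–Schwarz inequality. By (15), $\int d\mu=\int x\,d\mu=0$.

*6) Effect on the data.* By (18), only the levels outside $[\tau_K,D]$ contribute to $\chi(\mu)^2$. By (4), those above $D$ contribute at most $CQ(t>D)\le C\varepsilon_K^2$.

The cells of the levels below $\tau_K$ lie in $v\le-(m-1)K$. There,

$$\gamma(v-n)\le\gamma(v)\,e^{-\beta(m-1)Kn-\beta n^2/2}.$$

Apply Lemma 3 to $e^{-M}d$ with $r=K$, and use $(K-n)_+^2\ge K^2-2Kn$. Summing over $n$ gives

$$|F_d(v)|\le\gamma(v)\,e^{-\beta(m-1)K^2/2+CK}.$$

Since $Q(t)\ge e^{-M}P(t\mid0)$, these levels contribute at most

$$e^{-\beta(m-1)K^2+CK}\int_{-\infty}^{-(m-1)K}\gamma\ \le\ e^{-\beta(m^2-1)K^2/2+CK}=\varepsilon_K^2e^{CK}.$$

Finally, take $\mu_K=e^{-C_3K}\mu$ with $C_3$ large. Then $\|\mu_K\|\le1$ and $\chi(\mu_K)\le\varepsilon_K$, while $\delta_K=e^{-C_3K}\delta$ is still $K^{-(\alpha+o(1))K}$. ∎
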